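# Trading Age for Size in Kidney Exchange Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney exchange can forecast patient outcomes from its match record, but a young exchange has never seen a long wait. We ask how much federated data it takes to make up for a lack of age. Suppose that pairs expire at rate 1 and receive successful offers at hidden rates drawn from an arbitrary unknown distribution. Given the records of exchanges of age $T$ with $n$ arrivals in total, we determine the minimax error for the match probability and for each quantile of the waiting time, up to powers of $\log n$. For $T=o(\log n)$ the error is $\exp(-(2+o(1))\sqrt{T\log n/\pi})$, so halving the age squares the amount of data needed. For $T$ of order $\log n$ the error exponent traces a cycloid, and it reaches the parametric rate at the critical age $T=(0.2077\ldots)\log n$. The same law holds for the match probability in exchanges that start empty and in which pairs compete for donors.

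## 1 Introduction

A patient entering a kidney exchange wants to know whether she will be matched and how long it will take. [Durvasula *et al.*, 2022] proposed learning both from the *match record*, the list of pairs that have already left. This record is a biased sample of the arrivals, and they argued that the bias fades as the exchange nears steady-state. To separate bias from lack of data, they also pooled the records of five simulated exchanges of equal age. For their largest exchange, pooling improved the forecast of the match outcome, but the score of the waiting-time intervals fell from 0.503 to 0.449. Running an exchange for longer did improve that score.

Those experiments use one forecaster, a random forest. They leave open whether the missing information is in the records at all. *With the best possible forecaster, how many young exchanges does it take to replace an old one?*

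We study this question when offers are memoryless for each pair, but pairs differ in ways that their recorded features do not capture. This is the exponential case of the frailty model of [Vaupel *et al.*, 1979]. Forecasting then requires extrapolating a Laplace transform.

The closest earlier result is that of [Brown and Grabovsky, 2024]. They show that a completely monotone function known to relative accuracy $\varepsilon$ on $[0,1]$ is determined at a fixed point $x>1$ to accuracy $\varepsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. Their exponent is one of the two terms in our analysis. In our problem the decisive point moves with the sample size, and expiry makes the noise grow exponentially across the observation window. Extrapolation under growing noise was studied for entire functions by [Batenkov *et al.*, 2019].

On the statistical side, [Donoho and Liu, 1991; Polyanskiy and Wu, 2019] reduce the estimation of linear functionals to a two-point problem. The latter solve it by complex analysis for unseen-species problems, and also find a transition to the parametric rate. [AlHamidi *et al.*, 2026] exhibit populations with identical early records in a discrete-time allocation problem. None of these works gives the joint dependence on follow-up time and sample size that our question calls for.

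This paper makes three **principal contributions**.

- We determine the best achievable forecasting error as a function of both age and size, up to logarithmic factors (Theorem 4.1). A forecaster that reads only the match record attains it. The lower bound holds even if the waiting pool is visible.
- We locate a critical age, $(0.2077\ldots)\log n$. Beyond it, further age gains at most logarithmic factors. Well below it, accuracy is governed by the product $T\log n$.
- We prove the same law for the match probability in an interacting exchange that starts empty and offers donors in order of seniority (Theorem 5.1).

## 2 Preliminaries

We fix one class of patient-donor pairs with the same recorded features. In the simulator of [Durvasula *et al.*, 2022], a waiting pair expires with constant probability in each round, and each proposed match is subject to a random crossmatch. We use a continuous-time idealization in which the unit of time is the mean time to expiry.

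Each pair has a hidden *offer rate* $h$, drawn from an unknown probability measure $\mu$ on $[0,\infty)$. Given $h$, it has independent clocks $\tau\sim\mathrm{Exp}(h)$ and $X\sim\mathrm{Exp}(1)$, the times from arrival to its first successful offer and to its expiry. We set $\tau=\infty$ if $h=0$. The *match outcome* is $O=\mathbf 1[\tau<X]$, and the *waiting time* of a matched pair is $W=\tau$. Pairs are independent until Section 5, where we add competition.

Write
$$S_\mu(z)=\int e^{-hz}\,d\mu(h),\qquad p_\mu=-S_\mu',\qquad M_\mu(w)=\int_0^w e^{-t}p_\mu(t)\,dt .$$
Thus $S_\mu(t)=\Pr[\tau>t]$ and $M_\mu(w)=\Pr[O=1,\,W\le w]$. Our targets are the match probability $\theta(\mu)=M_\mu(\infty)$ and the conditional quantile $w_u(\mu)$, defined by $M_\mu(w_u)=u\,\theta(\mu)$. The levels $u=0.025$ and $u=0.975$ give the 95% prediction interval for $W$.

A *federation* consists of independent exchanges of age $T$, whose arrivals are Poisson with known total rate $n/T$. Its match record $R_T$ lists the pairs that have left by time $T$, with their outcomes. The minimax errors are
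$$\mathcal E_O=\inf_{\hat\theta}\sup_\mu\ \mathbb E\,|\hat\theta(R_T)-\theta(\mu)|,\qquad 
\mathcal E_W=\inf_{\hat w}\sup_{\mu:\ \theta(\mu)\ge1/5}\mathbb E\,|\hat w(R_T)-w_u(\mu)| .$$
The restriction in $\mathcal E_W$ avoids conditioning on a rare event. Any smaller positive constant could replace $1/5$.

Throughout, $\ell=\log n$ and $T\ge T_0$ for a fixed $T_0>0$. The positive constants $c,C$ may change from line to line. They, and the meaning of "large $n$", depend only on $T_0$, $u$ and the parameter $\kappa$ of Section 5.

## 3 Learning from Young Match Records

### 3.1 Two Baselines

A forecaster that learns the distribution of the record inherits its bias. Suppose that half of the pairs are unmatchable and half are matched almost at once, so that $\theta\approx1/2$. In a large federation the steady-state parameter, the ratio of departures to arrivals, is $\rho\approx1-(1-e^{-T})/(2T)$. The matched fraction of the record is about $1/(2\rho)$. For large $T$ its error is about $1/(4T)$, however many exchanges are pooled.

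Reweighting does better. For $s<T$ let
$$Y(s)=\frac1n\sum_{v\in R_T:\ O(v)=1,\ W(v)\le s}\frac{e^{W(v)}}{1-W(v)/T}.$$
This is an unbiased estimate of $\Pr[\tau\le s]$. It says nothing about offers after time $T$, which can contribute up to $e^{-T}$ to $\theta$. For arbitrary laws of $\tau$ that loss is unavoidable, since $\tau\equiv T+1$ and $\tau\equiv\infty$ produce the same records.

### 3.2 A Minimum-Distance Approach

Memoryless offers allow us to see past $T$. Put $T_1=\min(T,\ell/4)$. Choose $\hat\mu\ne\delta_0$ to minimize
$$\sup_{0\le s\le(1-1/\ell)T_1}e^{-s/2}\,\big|1-S_{\hat\mu}(s)-Y(s)\big| \tag{1}$$
to within $n^{-1/2}$, and report $\theta(\hat\mu)$ and $w_u(\hat\mu)$. This is a minimum-distance estimator in the sense of [Wolfowitz, 1957]. The objective is convex, and the weight $e^{-s/2}$ offsets the noise caused by expiry. Finitely supported measures with rational atoms and weights suffice, so the choice can be made measurably.

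## 4 Relating Age to Size

Define
$$G(n,T)=\min\left\{\frac\ell2,\ \min_{0<\varphi\le\pi/2}\left(\frac{\ell\varphi}{\pi}+\frac T2\cot\frac\varphi2\right)\right\}. \tag{2}$$

**Theorem 4.1.** *For large $n$ and every $T\ge T_0$, both $\mathcal E=\mathcal E_O$ and $\mathcal E=\mathcal E_W$ satisfy*
$$c\,\ell^{-10}e^{-G(n,T)}\ \le\ \mathcal E\ \le\ C\,\ell^{2}e^{-G(n,T)} .$$
*The forecaster of Section 3.2 attains the upper bound. The lower bound holds even for forecasters that see all arrivals and departures up to time $T$.*

### 4.1 The Critical Age

The inner expression in (2) is convex in $\varphi$. Setting its derivative to zero gives
$$\frac{T}{\log n}=\frac2\pi(1-\cos\varphi),\qquad \frac{G}{\log n}=\frac{\varphi+\sin\varphi}{\pi}. \tag{3}$$
Up to scaling of the axes, this curve is a cycloid. It applies until $\varphi+\sin\varphi=\pi/2$, which happens at $T=c_*\log n$ with
$$c_*=\frac2\pi(1-\sin x_*)=0.2077\ldots,\qquad\text{where }\cos x_*=x_* .$$
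For $T\ge c_*\log n$ the error is $n^{-1/2+o(1)}$. If $T/\log n$ tends to a smaller constant, every forecaster is polynomially worse. Table 1 compares the optimal exponent with what reweighting alone can guarantee.

| $T/\log n$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.208 | 0.50 |
|---|---|---|---|---|---|---|
| Reweighting only | 0.010 | 0.050 | 0.100 | 0.150 | 0.208 | 0.500 |
| Optimal | 0.113 | 0.251 | 0.352 | 0.428 | 0.500 | 0.500 |

Table 1: **Error Exponents.** An entry $\beta$ means worst-case error $n^{-\beta+o(1)}$.

For $T=o(\log n)$, (3) gives $G=(2+o(1))\sqrt{T\log n/\pi}$. At a fixed age, error $\varepsilon\to0$ therefore requires, and is achieved with,
$$n=\exp\left((1+o(1))\,\frac{\pi\log^2(1/\varepsilon)}{4T}\right)$$
arrivals. So federation can replace age, but halving the age squares the number of arrivals needed, to leading order in the exponent.

### 4.2 Where the Cycloid Comes From

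If the record cannot distinguish two laws, the difference of their transforms is at most about $n^{-1/2}e^{s/2}$ on $[0,T]$. This difference is also analytic and bounded in the right half-plane. The maximum principle bounds it by $e^{-U(t)}$ for an explicit potential $U$. An offer at time $t$ matters only if the pair has not expired, so the worst error is about $\sup_t e^{-t-U(t)}=e^{-G}$. For the lower bound, we place the zeros of a Blaschke product according to the measure that generates $U$. Appendices A and B contain the proof.

## 5 Exchanges with Competition

In a real young exchange, pairs compete, and their prospects change as the pool fills. We now model this, in the spirit of the hard- and easy-to-match markets of [Ashlagi *et al.*, 2019].

Each of $m\ge1$ independent exchanges starts empty. One donor arrives at each time $k/\Lambda$, $k=1,2,\dots$, representing an altruist or an easy-to-match pair that does not wait. Hard-to-match pairs arrive as a Poisson process of rate $\lambda=\kappa\Lambda$, for any fixed $\kappa>0$, and expire at rate 1. The rates are known.

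Each donor is crossmatched against the waiting pairs in order of seniority. The first success results in a match, and a donor with no success leaves. A pair with hidden parameter $h\sim\mu$ passes each crossmatch independently with probability $1-e^{-h/\Lambda}$.

The forecaster sees all arrivals and departures up to time $T$, and $n=m\lambda T$. The target is the match probability of the next cohort,
$$\bar\theta(\mu)=\frac1{\lambda T}\,\mathbb E\,\#\{\text{pairs that join a given exchange in }(T,2T]\text{ and are eventually matched}\}.$$
Since expiry occurs at rate 1, the mean time these pairs spend in the pool is $1-\bar\theta(\mu)$.

**Theorem 5.1.** *For large $n$, $T_0\le T\le\ell$ and $\Lambda\ge\ell^3$,*
$$c\,\ell^{-10}e^{-G(n,T)}\ \le\ \inf_{\hat\theta}\sup_\mu\ \mathbb E\,|\hat\theta-\bar\theta(\mu)|\ \le\ C\,\ell^{5}e^{-G(n,T)} .$$

The cycloid and the critical age are thus the same at every ratio of patients to donors. They are also the same for one large exchange as for many exchanges of polylogarithmic size.

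The forecaster fits $\hat\mu$ to the earliest arrivals, who face almost no competition, and reports $\bar\theta(\hat\mu)$. Errors in $\hat\mu$ are not amplified, because taking away one donor costs at most one later match. The proof is in Appendix C.

## 6 Discussion

Forecasting does not have to wait for the distributional shift to vanish. At the critical age the record can still have bias of order $1/\log n$, yet error $n^{-1/2+o(1)}$ is attainable. At any fixed age, however, the worst-case error decays more slowly than every power of $n$.

These results are asymptotic and worst-case. We have not optimized the logarithmic factors, and the bounds give no numerical guarantee at the size of today's exchanges. Theorem 5.1 does not cover waiting-time quantiles, or cycles and chains cleared by an integer program. Whether the same law holds there remains open.

## A Extrapolation under Growing Noise

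In this appendix $n$ is large, $0<T\le\ell/4$, and the constants are absolute. Let $\mathbb H=\{\operatorname{Re}z>0\}$. Define a positive measure $\sigma$ on $(0,T)$ and its Green potential by
$$\sigma(ds)=\frac{\ell T/\pi-s^2/2}{\pi s\sqrt{T^2-s^2}}\,ds,\qquad g(z,s)=\log\left|\frac{z+s}{z-s}\right|,\qquad U(z)=\int g(z,s)\,\sigma(ds).$$

**Lemma A.1.** *We have*
$$U(t)=\frac{\ell-t}2\quad(0<t\le T),\qquad U(t)=\frac\ell\pi\arcsin\frac Tt-\frac{t-\sqrt{t^2-T^2}}2\quad(t\ge T).$$
*Consequently $\inf_{t>0}\,(t+U(t))=G(n,T)$.*

*Proof.* We use a classical identity (cf. [Copson, 1947]),
$$g(t,s)=\int_0^{\min(s,t)}\frac{2x\,dx}{\sqrt{(t^2-x^2)(s^2-x^2)}},$$
which holds because $-2\log(\sqrt{t^2-x^2}+\sqrt{s^2-x^2})$ is an antiderivative. The substitution $s^2=x^2\cos^2\omega+T^2\sin^2\omega$ gives
$$\int_x^T\frac{\sigma(ds)}{\sqrt{s^2-x^2}}=\frac1\pi\int_0^{\pi/2}\left(\frac{\ell T}{\pi s^2}-\frac12\right)d\omega=\frac{\ell}{2\pi x}-\frac14 .$$
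By Tonelli's theorem,
$$U(t)=\int_0^{\min(t,T)}\frac{\ell/\pi-x/2}{\sqrt{t^2-x^2}}\,dx,$$
which gives both formulas. On $(0,T]$ the infimum of $t+U(t)$ is $\ell/2$. At $t=T/\sin\varphi$ its value is $\ell\varphi/\pi+(T/2)\cot(\varphi/2)$. ∎

**Lemma A.2.** *Let $F$ be analytic on $\mathbb H$ with $|F|\le2$. Suppose that $|F(s)|\le Kn^{-1/2}e^{s/2}$ on $(0,T]$, where $K\ge2$. Then*
$$e^{-t}|F(t)|\le Ke^{-G(n,T)}\quad(t>0),\qquad e^{-t}|F'(t)|\le \frac{CK\ell^2}{t}\,e^{-G(n,T)}\quad(0<t\le\ell).$$

*Proof.* The potential $U$ is harmonic on $\Omega=\mathbb H\setminus(0,T]$ and vanishes on the imaginary axis. It is continuous on $\overline{\mathbb H}\setminus\{0\}$, because the density of $\sigma$ is in $L^{3/2}$ away from $0$ and $g(z,s)=O(s)$ as $s\to0$, locally uniformly in $z\neq0$. Also $0\le U(z)\le U(|z|)\le\ell/2$, and $U(z)\to0$ at infinity.

Hence $\log|F/K|+U$ is subharmonic and bounded above on $\Omega$. By Lemma A.1, its upper limit is at most $0$ at every boundary point other than $0$. The maximum principle for subharmonic functions that are bounded above permits one exceptional boundary point [Ransford, 1995]. Therefore $|F|\le Ke^{-U}$ on $\mathbb H$, and the first claim follows.

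For the second claim, write $U=\operatorname{Re}\Phi$ on $\Omega$, where $\Phi(z)=\int\log\frac{z+s}{z-s}\,\sigma(ds)$. Lemma A.1 and analytic continuation give
$$\Phi'(z)=\frac{z/2-\ell T/(\pi z)}{\sqrt{z^2-T^2}}-\frac12 .$$
Consider the disc $|z-t|\le t/\ell^2$. If $t\le T/2$, then $|\Phi'|\le C\ell/t$ there. If $T/2<t\le\ell$, then $|\Phi'(z)|\le C\ell\,(t|z-T|)^{-1/2}+1/2$. The integral of $|z-T|^{-1/2}$ over a segment of length $y$ is at most $4\sqrt y$. Integrating along non-real radii and using continuity, we get $|U(z)-U(t)|\le C$ on the disc in both cases. Cauchy's estimate finishes the proof. ∎

To show that this bound is nearly attained, we discretize $\sigma$. This is a standard device in weighted approximation [Saff and Totik, 1997].

**Lemma A.3.** *There is an analytic function $B$ on $\mathbb H$, real on $(0,\infty)$, with $|B|\le1$ and $|zB'(z)|\le C\ell$, such that*
$$|B(t)|\le C\ell^3e^{-U(t)}\quad(t>0),\qquad B(t)\ge e^{-U(t)}\quad(t\ge T).$$

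*Proof.* The measure $\sigma$ has infinite mass near $0$. Choose $T=s_0>s_1>\cdots$ so that each cell $\Gamma_j=[s_j,s_{j-1}]$ has mass 1. Since $\sigma([s,2s])\le C\ell$, each interval $[s,2s]$ contains at most $C\ell$ of these points. Hence
$$B(z)=\prod_{j\ge1}\frac{z-s_j}{z+s_j}$$
converges and has modulus at most 1. Summing over dyadic intervals also gives
$$|zB'(z)|\le\sum_j\frac{2s_j|z|}{|z|^2+s_j^2}\le C\ell .$$

For $t\ge T$, all factors are positive and $g(t,\cdot)$ increases on $(0,T)$. So $g(t,s_j)\le\int_{\Gamma_j}g(t,s)\,\sigma(ds)$, and summing gives $B(t)\ge e^{-U(t)}$.

For any $t>0$, let $\Gamma_i$ be a cell containing $\min(t,T)$. The function $g(t,\cdot)$ increases up to $t$ and decreases afterwards. Its integral over $\Gamma_j$ is therefore at most $g(t,s_j)$ for $j<i$, and at most $g(t,s_{j-1})$ for $j>i$. Summing and then applying Jensen's inequality,
$$U(t)+\log|B(t)|\le\int_{\Gamma_i}g\,d\sigma\le3\log\left(1+\int(e^{g/3}-1)\,d\sigma\right).$$
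With $x=t/T$, the last integral is at most
$$\ell\int_0^1\left(\left|\frac{x+y}{x-y}\right|^{1/3}-1\right)\frac{dy}{y\sqrt{1-y^2}} .$$
This is at most $C\ell$, uniformly in $x$. On $y\le1/2$, substitute $y=xv$ and use $\int_0^\infty(|\frac{1+v}{1-v}|^{1/3}-1)\,dv/v<\infty$. On $y\ge1/2$, use Hölder's inequality with exponents $5/2$ and $5/3$. ∎

## B Proofs of Results from Section 4

From now on $T\ge T_0$ is the age of the exchanges, $T_1=\min(T,\ell/4)$, and $\delta=e^{-G(n,T)}\ge n^{-1/2}$. Since $c_*<1/4$, we have $G(n,T_1)=G(n,T)$. By (2), $G(n,yT_1)\ge y\,G(n,T_1)$ for $0<y\le1$. Therefore
$$G(n,T')\ge G(n,T)-1\qquad\text{whenever }(1-2/\ell)T_1\le T'\le T_1. \tag{4}$$

### B.1 The Upper Bound

Let $T'=(1-1/\ell)T_1$. The waiting times of the matched pairs in $R_T$ form a Poisson process on $[0,T]$ with intensity $n(1-t/T)e^{-t}p_\mu(t)$. So $Y(s)-1+S_\mu(s)$ is a centered martingale on $[0,T']$, with variance
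$$\frac1n\int_0^s\frac{e^t\,p_\mu(t)}{1-t/T}\,dt\le\frac{\ell e^s}{n}.$$
Let $\Xi$ be the value of (1) at the true $\mu$. Doob's $L^2$ inequality, applied on each of at most $\ell$ unit intervals, gives $\mathbb E\,\Xi^2\le C\ell^2/n$.

The function $F=S_{\hat\mu}-S_\mu$ satisfies the hypotheses of Lemma A.2 on $(0,T']$ with $K=2+2\sqrt n\,\Xi$. By (4), $e^{-t}|F(t)|\le eK\delta$ for all $t$. Integration by parts gives
$$M_\mu(w)=1-e^{-w}S_\mu(w)-\int_0^we^{-t}S_\mu(t)\,dt .$$
Using $|F|\le2$ for $t>\ell$, we obtain $\|M_{\hat\mu}-M_\mu\|_\infty\le CK\ell\delta$. Since $\mathbb EK\le C\ell$, this proves the bound on $\mathcal E_O$.

If $\theta(\mu)\ge1/5$, the two conditional distribution functions of $W$ differ by at most $10\|M_{\hat\mu}-M_\mu\|_\infty$. Each belongs to a mixture of exponentials with rates $1+h\ge1$. Each therefore has density at least $1-u$ below its $u$-quantile. Hence
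$$|w_u(\hat\mu)-w_u(\mu)|\le\frac{10}{1-u}\,\|M_{\hat\mu}-M_\mu\|_\infty,$$
which proves the bound on $\mathcal E_W$. The same mixture representation shows that every such quantile is at most $\bar w=\log\frac1{1-u}$.

### B.2 The Lower Bound

We give the forecaster extra information. For each pair arriving by time $T$, the *extended data* contain its exchange, its arrival time and its expiry clock $X$. They contain $\tau$ if $\tau\le\min(X+1,T)$, and a blank otherwise. These data determine all arrivals and departures up to time $T$.

**Lemma B.1.** *Fix $\alpha\in(0,1/2]$, on which the constants may also depend. For large $n$ there are laws $\mu_0,\mu_1$ with the following properties, where $\Delta=p_{\mu_1}-p_{\mu_0}$ and $I=\int_0^\infty e^{-t}\Delta(t)\,dt$.*

1. *Each $\mu_i$ is at least $\alpha\,\mathrm{Exp}(1)$ as a measure, and has mean at most $2\alpha$.*
2. *The two laws of the extended data are within total variation $1/2$.*
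3. *$I\ge c\ell^{-10}\delta$, and the negative part of $\Delta$ satisfies $\int_0^\infty e^{-t}\Delta_-(t)\,dt\le CI/\ell^2$.*
4. *$\int_0^{w_u(\mu_0)}e^{-t}\Delta(t)\,dt\le(u-c)I$.*

*Proof.* Call the exchange *young* if $\delta\ge\ell^7n^{-1/2}$. Then $T<c_*\ell$, and we take $B$ from Lemma A.3. Otherwise take $B\equiv n^{-1/2}$. In both cases
$$|B(t)|\le C\ell^3n^{-1/2}e^{t/2}\qquad(0<t\le T). \tag{5}$$

*Construction.* Let $f(z)=zB(z)/(1+z)^3$. In the Hardy space $H^2(\mathbb H)$, the functions $f$ and $zf$ have norm at most $C$, and $f'$ has norm at most $C\ell$. By the Paley–Wiener theorem, $f(z)=\int_0^\infty e^{-hz}\psi(h)\,dh$ for a real function $\psi$ with $\psi(0)=0$, $\|\psi'\|_2\le C$ and $\|h\psi\|_2\le C\ell$. In particular $|\psi(h)|\le C\sqrt h$. Using this on $(0,1]$ and Cauchy–Schwarz on $[1,\infty)$,
$$\int_0^\infty(1+1/h)\,|\psi(h)|\,dh\le C\ell .$$

Let $\nu$ be the signed measure with density $\psi(h)/h$ and an atom at $0$ that makes its total mass zero. Put $\epsilon=c_0\ell^{-3}$ for a small constant $c_0$, and
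$$\mu_0=\alpha\,\mathrm{Exp}(1)+\epsilon|\nu|+(1-\alpha-\epsilon\|\nu\|)\,\delta_0,\qquad \mu_1=\mu_0+\epsilon\nu,$$
where $\delta_0$ is the point mass at $0$. For large $n$ these are probability measures satisfying property 1. Moreover,
$$\Delta=\epsilon f,\qquad p_{\mu_0}(t)\ge\alpha(1+t)^{-2},\qquad S_{\mu_0}(t)\ge1/4 .$$

*Property 2.* Condition on $X$ and let $y=\min(X+1,T)$. The $\chi^2$-divergence for one pair is
$$\int_0^y\frac{\Delta^2}{p_{\mu_0}}+\frac{\big(\int_0^y\Delta\big)^2}{S_{\mu_0}(y)}\le5\int_0^y\frac{\Delta^2}{p_{\mu_0}},$$
by Cauchy–Schwarz. Averaging over $X$ and using (5) bounds it by
$$\frac{5e\,\epsilon^2}{\alpha}\int_0^T\frac{e^{-t}B(t)^2}{(1+t)^2}\,dt\le\frac{Cc_0^2}{n}.$$
The expected number of pairs is $n$, so the Kullback–Leibler divergence of the extended data is at most $Cc_0^2$. For small $c_0$, Pinsker's inequality gives property 2.

*Properties 3 and 4 for a young exchange.* Here $G<\ell/2$, so $t+U(t)$ attains the value $G$ at some $t_*\in[T,\ell/2]$. On $[T,\infty)$, $f$ is positive and $U$ is decreasing. Integrating over $[t_*,t_*+1]$ gives
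$$\int_T^\infty e^{-t}f(t)\,dt\ge c\ell^{-2}\delta. \tag{6}$$

Next we claim that $e^{-t-U(t)}\le\ell^{-7}\delta$ for $t\le\max(T,\bar w)$. For $t\le T$ the left side is at most $n^{-1/2}$. For $T<t\le\bar w$ we have $t+U(t)\ge(\ell/\pi)\arcsin(T_0/\bar w)$, whereas taking $\varphi=\ell^{-1/2}$ in (2) gives $G\le C\sqrt\ell$. This proves the claim for large $n$. By Lemma A.3,
$$\int_0^{\max(T,\bar w)}e^{-t}|f(t)|\,dt\le C\ell^{-4}\delta. \tag{7}$$
Since $w_u(\mu_0)\le\bar w$, properties 3 and 4 follow from (6) and (7).

*Properties 3 and 4 otherwise.* Now $f>0$ and $I\ge c\epsilon n^{-1/2}\ge c\ell^{-10}\delta$, which is property 3. As $n\to\infty$, $w_u(\mu_0)$ tends to the $u$-quantile $w^\circ$ of the density proportional to $e^{-t}(1+t)^{-2}$. The density $e^{-t}\Delta(t)/I$ does not depend on $n$. Its ratio to the preceding density is proportional to $t/(1+t)$, which is strictly increasing. It therefore gives $[0,w^\circ]$ mass strictly less than $u$, and property 4 follows. ∎

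We use Le Cam's two-point bound: if two data distributions are within total variation $1/2$ and their targets differ by $D$, then every estimator has expected absolute error at least $D/4$ under one of them.

Take $\alpha=1/2$. Since $\theta(\mathrm{Exp}(1))=0.403\ldots$, both laws have $\theta\ge1/5$. Their match probabilities differ by $I$. By property 4,
$$M_{\mu_1}(w_u(\mu_0))\le u\,\theta(\mu_0)+(u-c)I=u\,\theta(\mu_1)-cI .$$
By property 1, $M_{\mu_1}'\le1$, so $w_u(\mu_1)-w_u(\mu_0)\ge cI$. Properties 2 and 3 now give both lower bounds, completing the proof of Theorem 4.1. ∎

## C Proofs of Results from Section 5

### C.1 Changing One Pair at a Time

Number the pairs of an exchange by their arrival times $a_1<a_2<\cdots$, and draw all crossmatch results in advance. The matching can then be built pair by pair. Pair $j$ takes the first compatible donor who arrives in $(a_j,a_j+X_j)$ and is not taken by an older pair.

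Let $t_{jk}$ be the time from $a_j$ to the $k$-th subsequent donor not taken by an older pair. Let $P_j\le j-1$ count the older pairs whose expiry clocks have not rung at time $a_j$. Then
$$(k-1)/\Lambda\le t_{jk}\le(k+P_j)/\Lambda. \tag{8}$$
Given $a_j$ and the older pairs, pair $j$ takes this donor with probability $e^{-t_{jk}}q_\mu(k)$, where
$$q_\mu(k)=S_\mu((k-1)/\Lambda)-S_\mu(k/\Lambda).$$

**Lemma C.1.** *For laws $\mu,\mu'$, let $\Delta_k=q_{\mu'}(k)-q_\mu(k)$ and $A_\pm=\sum_ke^{-k/\Lambda}(\Delta_k)_\pm$. Then*
$$|\bar\theta(\mu')-\bar\theta(\mu)|\le4(A_++A_-).$$
*If the mean $\bar h$ of $\mu$ satisfies $8\kappa\bar h\le e^{-\kappa}$, then also*
$$\bar\theta(\mu')-\bar\theta(\mu)\ge\tfrac12e^{-\kappa}A_+-3A_- .$$

*Proof.* We first use the alternating-path argument of [Karp *et al.*, 1990]. Compare two runs of the pairs after $j$, the first of which has one extra donor. Pairs choose identically until one takes the extra donor in the first run. In the second run, that pair either takes another donor, who becomes the new extra donor, or goes unmatched, after which the runs agree.

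So removing a donor gives no later pair a match, and deprives at most one of a match. It has no effect unless some later pair is compatible with that donor and has an unexpired clock when the donor arrives. If the later pairs have law $\mu$, the expected number of such pairs is at most $\lambda\bar h/\Lambda=\kappa\bar h$.

Now change the laws of the pairs from $\mu$ to $\mu'$ one at a time, in order of arrival. Changing pair $j$ alters the expected number of cohort matches by
$$\mathbb E\Big[\mathbf 1[a_j\le2T]\sum_k\Delta_k\,e^{-t_{jk}}\big(\mathbf 1[a_j>T]-\gamma_{jk}\big)\Big]. \tag{9}$$
Here $\gamma_{jk}$ is the expected number of later cohort matches lost by removing the $k$-th available donor, given $a_j$ and the older pairs. We have just shown that $0\le\gamma_{jk}\le\min(1,\kappa\bar h)$. By dominated convergence, the terms (9) sum to $\lambda T(\bar\theta(\mu')-\bar\theta(\mu))$.

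The expected number of arrivals by time $2T$ is $2\lambda T$, and (8) gives $e^{-t_{jk}}\le2e^{-k/\Lambda}$. This proves the first claim.

For the second, the number of unexpired clocks at any fixed time is Poisson with mean at most $\lambda$, whatever the laws of the offer rates. The Mecke formula for Poisson processes and Jensen's inequality give
$$\mathbb E\sum_j\mathbf 1[T<a_j\le2T]\,e^{-P_j/\Lambda}\ge\lambda Te^{-\kappa}.$$
Combining this with (8) and (9),
$$\bar\theta(\mu')-\bar\theta(\mu)\ge e^{-\kappa}A_+-2A_--4\kappa\bar h\,(A_++A_-),$$
and the second claim follows. ∎

### C.2 The Lower Bound

The exchange can be simulated by declaring that a pair's $k$-th crossmatch succeeds exactly when $\tau\le k/\Lambda$. Given $h$, this produces the correct geometric number of attempts. By (8), that crossmatch takes place by time $T$ only if $k/\Lambda\le\min(X+1,T)$. The history up to time $T$ is therefore a function of the extended data of Section B.2.

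Apply Lemma B.1 with $\alpha=\min\{1/2,\ e^{-\kappa}/(16\kappa)\}$, and Lemma C.1 with $\mu=\mu_0$ and $\mu'=\mu_1$. Since $\Delta_k=\int_{(k-1)/\Lambda}^{k/\Lambda}\Delta$, property 3 gives, for large $n$,
$$A_-\le\int e^{-t}\Delta_-\le\frac{CI}{\ell^2},\qquad A_+\ge\frac12\int e^{-t}\Delta_+-\int e^{-t}\Delta_-\ge\frac I3 .$$
Hence $\bar\theta(\mu_1)-\bar\theta(\mu_0)\ge cI\ge c\ell^{-10}\delta$, and Le Cam's bound applies.

### C.3 The Upper Bound

**Estimation on a grid.** Let $k_1=\lfloor\Lambda T_1(1-1/\ell)\rfloor$. Call pair $j$ *early* if $a_j+(j-1)/\Lambda\le T_1/\ell$. By (8), an early pair satisfies $a_j+t_{jk}\le T$ and $t_{jk}\le k/\Lambda+1/4$ for all $k\le k_1$.

We have $\Lambda T_1/\ell\ge T_0\ell^2$. By a Poisson tail bound, an exchange has at least $c\Lambda T_1/\ell$ early pairs except with probability $e^{-c\ell^2}$. Since $m\le n$ and $T_1\ge T/4$, the total number $J$ of early pairs is at least $cn/\ell$ with probability at least $1-1/n$. Condition on arrival times for which this holds.

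For $k\le k_1$, define the observable quantity
$$Y_k=\frac1J\sum_{j\text{ early}}e^{W_j}\,\mathbf 1[\,j\text{ is matched at one of its first }k\text{ crossmatches}\,].$$
Reveal the pairs exchange by exchange, in order of arrival, and put $s=k/\Lambda$. Each summand lies in $[0,2e^s]$ and has conditional mean $\sum_{i\le k}q_\mu(i)=1-S_\mu(s)$. Its conditional variance is therefore at most $2e^s$.

The inequality of [Freedman, 1975] states that a martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by $y$ or more with probability at most $2\exp(-y^2/(2V+2by))$. Here $e^{s}\le n^{1/4}$ and $k_1\le Cn$. So for a suitable constant $C_1$, with probability at least $1-1/n$,
$$|Y_k-1+S_\mu(k/\Lambda)|\le C_1\ell\,n^{-1/2}e^{k/(2\Lambda)}\qquad\text{for all }k\le k_1. \tag{10}$$

Choose $\hat\mu$, from the countable family of Section 3.2, to satisfy (10) with $2C_1$ in place of $C_1$. If there is no such choice, take $\hat\mu$ arbitrarily. Report $\bar\theta(\hat\mu)$. When (10) holds, $F=S_{\hat\mu}-S_\mu$ satisfies $|F(s)|\le3C_1\ell n^{-1/2}e^{s/2}$ at every grid point $s=k/\Lambda$ with $k\le k_1$.

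**From the grid to an interval.** Let $r=\lceil\ell\rceil$ and $\eta=4r/\Lambda$. For $s\in[\eta,\ k_1/\Lambda-\eta]$, interpolate $F$ at $2r$ consecutive grid points, $r$ on each side of $s$.

Every Lagrange basis polynomial has modulus at most 1 at $s$. To see this, rescale the nodes to $-r+1,\dots,r$, so that $s$ becomes a point $x\in[0,1]$. By symmetry assume $x\le1/2$. Each denominator has modulus at least $r!\,(r-1)!$, and each numerator has modulus at most
$$(r-x)\prod_{i=1}^{r-1}(i^2-x^2)\le r!\,(r-1)! .$$

All nodes are at least $3r/\Lambda$ and lie within $r/\Lambda$ of $s$. Cauchy's estimate gives $|F^{(2r)}(\xi)|/(2r)!\le2\xi^{-2r}$ for $\xi>0$, so the interpolation remainder is at most $2\cdot9^{-r}\le2/n$. Hence
$$|F(s)|\le C\ell^2n^{-1/2}e^{s/2}\qquad\text{on }[\eta,\ k_1/\Lambda-\eta].$$

**Extrapolation.** Apply Lemma A.2 to $z\mapsto F(z+\eta)$, with $K=C\ell^2$ and window $T'=k_1/\Lambda-2\eta$. Since $\eta\le C\ell^{-2}$, this window satisfies the condition in (4). Thus
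$$e^{-t}|F'(t+\eta)|\le C\ell^4\delta/t\qquad(0<t\le\ell).$$

In Lemma C.1 with $\mu'=\hat\mu$, we have $\Delta_k=F((k-1)/\Lambda)-F(k/\Lambda)$. Bound the first $8r$ terms by the grid estimate and the others by integrating $|F'|$. Since $\int_0^\infty|F'|\le2$ and $\Lambda\le Cn$,
$$A_++A_-\le C\ell^2n^{-1/2}+C\ell^4\delta\int_\eta^\ell\frac{dt}t+\frac2n\le C\ell^5\delta .$$
Lemma C.1 gives $|\bar\theta(\hat\mu)-\bar\theta(\mu)|\le C\ell^5\delta$. The excluded events add at most $2/n$ to the expected error. This proves Theorem 5.1. ∎
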